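# An Arbitrage Pricing Theorem for the Generalized Dynamic Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed lag approach to the Generalized Dynamic Factor Model (GDFM) assumes that the dynamic common component is generated by finitely many static factors whose lags load only weakly. We show that, for asset returns, a two-sided version of this assumption follows from absence of arbitrage. Consider a stationary panel of excess returns with a spectral density. Suppose that the maximal conditional Sharpe ratio has finite mean square $S^2$, and that conditional variances satisfy a fourth-moment condition with constant $\kappa$, equal to one under conditional homoskedasticity. Then the leads and lags of the static factors span the dynamic common space, and a GDFM with $q$ shocks has exactly $q$ static factors. In such a GDFM, the squared pricing errors and the variances of the weak common components, summed over all assets, are at most $\kappa\lambda S^2$, where $\lambda$ bounds the static idiosyncratic eigenvalues. This strengthens the Chamberlain–Rothschild inequality and is sharp for $\kappa=1$. We prove a converse for Gaussian GDFMs with idiosyncratic variance matrix bounded below, and give versions for finite panels, trading delays and trading costs.

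## 1 Introduction

Let $(y_{it}: i\in\mathbb N, t\in\mathbb Z)$ be a zero-mean stationary panel. The GDFM of Forni et al. (2000) and Forni and Lippi (2001) splits it as

$$y_{it}=\chi_{it}+\xi_{it}=\sum_{j}K_i(j)\varepsilon_{t-j}+\xi_{it},\qquad \varepsilon_t\sim WN(I_q), \tag{1}$$

where $q$ counts the diverging eigenvalues of the spectral density. The static model of Chamberlain and Rothschild (1983) splits it as

$$y_{it}=C_{it}+e_{it}=\Lambda_iF_t+e_{it}, \tag{2}$$

where the dimension $r$ of $F_t$ counts the diverging eigenvalues of the variance matrix. Gersing et al. (2026) nest both in the canonical decomposition

$$y_{it}=C_{it}+e^\chi_{it}+\xi_{it}, \tag{3}$$

whose middle term $e^\chi_{it}=\chi_{it}-C_{it}$ is the *weak common component*.

Gersing (2024) estimates $\chi_{it}$ by regressing $y_{it}$ on estimates of $F_t,\dots,F_{t-p}$. His model has finitely many static factors, these generate the dynamic common space, and the weak common components have summable variances. A general GDFM need have none of these properties. The number $r$ can be infinite (Forni et al., 2015), and for $\chi_{it}=\varepsilon_{t-i}$ there is no static factor at all. Barigozzi and Hallin (2026) argue that the dynamic decomposition should be preferred, and unrestricted GDFMs are fitted to stock returns (Barigozzi and Hallin, 2020).

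This paper settles the comparison for arbitrage-free returns, the data for which (2) was designed, subject to a condition on volatility. Let $R_{it}=\bar R_i+y_{it}$ be excess returns that follow (1). Let $S^2<\infty$ be the mean square of the maximal conditional Sharpe ratio, and let the volatility condition hold with constant $\kappa$. We prove that

$$r=q,\qquad \chi_{it}=\operatorname{proj}(y_{it}\mid F_s,\ s\in\mathbb Z),\qquad \sum_{i=1}^\infty\big(\alpha_i^2+\mathbb V e^\chi_{it}\big)\le\kappa\lambda S^2. \tag{4}$$

Here $\alpha_i$ is the pricing error of asset $i$ and $\lambda$ is the supremum of the static idiosyncratic eigenvalues. Thus the weak common component obeys the same bound as the pricing errors. No rationality, genericity or decay of the filters is assumed, and no rate of divergence of the eigenvalues.

Two special cases are known. For portfolios with fixed weights, the bound on $\sum_i\alpha_i^2$ is the arbitrage pricing theorem of Ross (1976) and Chamberlain and Rothschild (1983). For a panel that is exactly white noise, Gersing et al. (2026, Remark 3) observe that $r=q$ and $e^\chi_{it}=0$, and regard this case as unrealistic. Result (4) allows predictable returns.

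Conditional pricing theorems (Stambaugh, 1983; Gagliardini et al., 2016) assume a conditional factor structure and restrict conditional means. Ross (2005) and Haddad et al. (2020) bound predictability by Sharpe ratios, and Lemma 1 is a multivariate bound of that kind. It is also familiar that $r>q$ makes the factor innovations singular (Bai and Ng, 2007). None of these results identifies the dynamic common space or bounds $e^\chi_{it}$, which depends on future as well as past data. For that step we adapt the decomposition of linear dependence of Geweke (1982) to an infinite panel.

The contributions are as follows. Firstly, we prove (4), show that its constant is sharp for $\kappa=1$, and show that the volatility condition cannot be dropped.

Secondly, under the same assumptions on trading and volatility, we bound the distance between dynamic and static principal components at every finite $n$, given only an eigenvalue gap.

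Thirdly, we characterise the arbitrage-free Gaussian GDFMs whose idiosyncratic variance matrix is bounded below. The value of dynamic trading splits exactly into one term for each component of (3).

Fourthly, we allow frictions. If information can be traded only with a delay of $h$ periods, then $q\le r\le hq$. If Sharpe ratios net of a proportional cost $c$ are uniformly bounded, and so are the variances, any fixed number of static components beyond the first $q$ asymptotically explains at most $c^2$ per asset.

Section 2 contains the representation theory, Section 3 treats frictions, and Section 4 draws consequences for estimation. Proofs are in the appendix.

## 2 Representation Theory: Identification from Absence of Arbitrage

Write $y_t^n=(y_{1t},\dots,y_{nt})'$ and let $\mu_j(A)$ be the $j$-th largest eigenvalue of $A$. We abbreviate $(2\pi)^{-1}\int_{-\pi}^{\pi}g(\theta)\,d\theta$ by $\int g$. The spaces $\mathbb H(x)$ and $\mathbb H_t(x)$ are the closed spans of a process $x$ over all dates and over dates up to $t$.

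**Assumption A1 (Stationarity).** For every $n$, $(y^n_t)$ is zero-mean and weakly stationary, with spectral density $f^n$ and nonsingular variance $\Gamma^n=\int f^n$.

The static aggregation space $\mathbb S_t$ consists of the mean-square limits of finite sums $\sum_ia_i^{(k)}y_{it}$ whose squared weights have sum tending to zero. The dynamic aggregation space $\mathbb D$ is defined in the same way, with sums over both $i$ and $t$. Both are closed, and $\mathbb S_t\subset\mathbb D$. (Allowing infinite sums gives the same spaces, by truncation.) Setting

$$C_{it}=\operatorname{proj}(y_{it}\mid\mathbb S_t),\qquad \chi_{it}=\operatorname{proj}(y_{it}\mid\mathbb D)$$

defines (3) under A1 alone. Let $r=\dim\mathbb S_t\le\infty$, let $F_t$ be a stationary orthonormal basis of $\mathbb S_t$, and put $\lambda=\sup_n\mu_1(\Gamma^n_e)$, where $\Gamma_e^n=\mathbb Ve_t^n$.

We use two classical results, restated as Theorems 2 and 4 in Gersing et al. (2026).

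- **(CR)** If $\mu_k(\Gamma^n)\to\infty$ and $\mu_{k+1}(\Gamma^n)$ is bounded, then $r=k$ and $\lambda<\infty$ (Chamberlain and Rothschild, 1983).
- **(FL)** Call the panel a *$q$-GDFM* if $\mu_q(f^n)\to\infty$ a.e. and $M:=\operatorname{ess\,sup}_\theta\sup_n\mu_{q+1}(f^n)<\infty$. Then $\mathbb D=\mathbb H(\varepsilon)$ for a $q$-dimensional orthonormal white noise, and the spectral densities of $(\xi^n_t)$ are essentially bounded, uniformly in $n$ (Forni and Lippi, 2001).

Investors have a filtration $\mathcal F_t\supset\sigma(y_{is}:i\in\mathbb N,s\le t)$. It suffices to consider trading at date $0$. Put

$$m^n=\mathbb E[R_0^n\mid\mathcal F_{-1}],\qquad V^n=\mathbb V[R_0^n\mid\mathcal F_{-1}],\qquad \bar V^n=\mathbb EV^n.$$

**Assumption A2 (No Arbitrage).** There is a random variable $s\ge0$ with $\mathbb Es^2=S^2<\infty$ such that, almost surely, $|w'm^n|\le s\,(w'V^nw)^{1/2}$ for all $n$ and $w\in\mathbb R^n$.

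**Assumption A3 (Volatility).** There is $\kappa<\infty$ such that $\mathbb E[w'V^nw]\le\kappa\,\mathbb E[w'\bar V^nw]$ for all $n$ and all $w$ with entries in $\mathbb R+\mathbb H_{-1}(y)$.

A2 holds if the assets are priced by a stochastic discount factor with conditional mean one and variance $S^2$ (Hansen and Jagannathan, 1991).

A3 holds with $\kappa=1$ under conditional homoskedasticity. It also allows stochastic volatility in any number of fixed directions. Indeed, let $V^n=\sum_k\sigma_k^2b_k^nb_k^{n\prime}$ with deterministic $b_k^n$. If $\mathbb Ex^4\le K(\mathbb Ex^2)^2$ for $x=\sigma_k$ and for all $x\in\mathbb R+\mathbb H_{-1}(y)$, then Cauchy–Schwarz gives A3 with $\kappa=K$.

### 2.1 The Static Factors Generate the Dynamic Common Space

**Theorem 1 (Arbitrage Pricing for the GDFM).** *Under A1–A3:*

*(i) $\mathbb D=\mathbb H(F)$, so that $\chi_{it}=\operatorname{proj}(y_{it}\mid F_s,\ s\in\mathbb Z)$.*

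*(ii) For a.e. $\theta$, the ratios $\mu_j(f^n(\theta))/\mu_j(\Gamma^n)$ are bounded away from zero and infinity, uniformly in $j\le n$ and $n$. In particular, a $q$-GDFM has $r=q$ and $\lambda<\infty$.*

*(iii) If $\lambda<\infty$, there is a vector $\gamma$ such that, with $\alpha_i=\bar R_i-\Lambda_i\gamma$,*

$$\sum_{i=1}^\infty\big(\alpha_i^2+\mathbb Ve^\chi_{it}\big)\le\kappa\lambda S^2. \tag{5}$$

*Moreover, $\sum_{i=1}^\infty\mathbb E\big(\chi_{it}-\operatorname{proj}(y_{it}\mid F_{t-p},\dots,F_{t+p})\big)^2\to0$ as $p\to\infty$.*

*(iv) Lags suffice, that is $\chi_{it}\in\mathbb H_t(F)$ for all $i$, if and only if $\operatorname{proj}(F_{t+1}\mid\mathbb H_t(y))=\operatorname{proj}(F_{t+1}\mid\mathbb H_t(F))$.*

Part (i) assumes no factor structure. To see the size of (5), take daily returns, $\kappa=1$, and an annualised value of $S$ equal to 2. The weak common variances of all assets together are then below $0.016\,\lambda$.

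The theorem also restricts frequency-specific betas, of the kind studied by Bandi et al. (2021). For finite $r$, let $\beta_i(\theta)$ be the regression coefficient of $y_i$ on $F$ at frequency $\theta$. Then $\mathbb Ve^\chi_{it}=\int(\beta_i-\Lambda_i)f_F(\beta_i-\Lambda_i)^*$. By (5), these betas differ from the static ones by a square-summable amount.

The next result is non-asymptotic. Let $P$ and $\Pi(\theta)$ project onto $k$ leading eigenvectors of $\Gamma^n$ and $f^n(\theta)$. The static and dynamic principal component approximations (Brillinger, 1981) are $C_t^{(k)}=Py^n_t$ and $\chi^{(k)}_t=\Pi(L)y_t^n$. Write $\mu_j=\mu_j(\Gamma^n)$, $\tau=1-\mu_{k+1}/\mu_k$ and $d(x)=x-1-\log x$.

**Theorem 2 (Finite Panels).** *Under A1–A3, for every $n$,*

$$\sum_{j=1}^n\int d\big(\mu_j(f^n)/\mu_j\big)\le\kappa S^2. \tag{6}$$

*If $1\le k<n$ and $\tau>0$, then*

$$\mathbb E\|y_t^n-C_t^{(k)}\|^2-\mathbb E\|y_t^n-\chi_t^{(k)}\|^2\le\frac{\mu_{k+1}}{\tau}\,\kappa S^2, \tag{7}$$

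$$\mathbb E\|\chi_t^{(k)}-C_t^{(k)}\|^2\le\frac{8\mu_{k+1}}{\tau^2}\,\kappa S^2. \tag{8}$$

The left-hand sides of (7) and (8) are totals over $n$ assets, and the bounds contain no factor $n$.

### 2.2 The Converse

For closed subspaces $\mathbb A,\mathbb B$ of $\mathbb H(y)$, let

$$I(\mathbb A;\mathbb B)=\sup\Big\{-\sum_j\log(1-\rho_j^2)\Big\}.$$

The supremum is over pairs of finite-dimensional subspaces, and the $\rho_j$ are their canonical correlations. For Gaussian variables this is twice the mutual information. We identify a family of variables with its closed span, and define

$$\mathcal I(x)=I\big(x_0;\mathbb H_{-1}(x)\big),\qquad \delta_n^2=\bar R^{n\prime}(\Gamma^n)^{-1}\bar R^n,\qquad\delta=\sup_n\delta_n.$$

Thus $\mathcal I(x)$ measures the linear predictability of $x$, and $\delta$ is the maximal Sharpe ratio with fixed weights.

A *payoff* is a variable $w'R_0^n$ with $w$ $\mathcal F_{-1}$-measurable. An *asymptotic arbitrage* is a sequence of payoffs that converges to $1$ in mean square.

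**Theorem 3 (Arbitrage-Free Gaussian GDFMs).** *Let $(y_{it})$ be a Gaussian $q$-GDFM satisfying A1, with $\inf_n\mu_n(\Gamma_\xi^n)>0$. Let $(\mathcal F_t)$ be its natural filtration. The following are equivalent:*

*(a) There is no asymptotic arbitrage.*

*(b) A2 holds.*

*(c) $r=q$, $\mathcal I(F)+\mathcal I(\xi)<\infty$, and $\sum_i\big[(\bar R_i-\Lambda_i\gamma)^2+\mathbb Ve^\chi_{it}\big]<\infty$ for some $\gamma$.*

*In that case, the maximal certainty equivalent $G=\sup_\pi\{-\log\mathbb Ee^{-\pi}\}$ over payoffs satisfies*

$$2G=\delta^2+\mathcal I(F)+\lim_{n\to\infty}\log\det\big(I_n+(\Gamma_\xi^n)^{-1}\Gamma^n_{e^\chi}\big)+\mathcal I(\xi). \tag{9}$$

The first term in (9) is the gain from fixed weights. The other three correspond, in order, to the three components in (3).

### 2.3 Examples

Let $\varepsilon_t$, $g_t$ and $\zeta_{it}$ be independent standard normal variables, and let $\bar R_i=0$.

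*Example 1 (Sharpness).* Let $y_{it}=\beta\varepsilon_{t-i}+\sqrt{1-\beta^2}\,\zeta_{it}$ for $i\le k$, and $y_{it}=\varepsilon_t+\zeta_{it}$ for $i>k$. Then $\kappa=\lambda=1$, $S^2=k\beta^2/(1-\beta^2)$ and $\sum_i\mathbb Ve^\chi_{it}=(1-\beta^2)S^2$. Letting $k\to\infty$ with $S$ fixed shows that (5) is sharp for every $S$, even within the finite distributed lag model.

*Example 2 (Too many static factors).* As in the third example of Gersing (2024), let $\chi_{it}$ alternate between $(1-3L)\varepsilon_t$ and $(1-2L)\varepsilon_t$, and take $\xi_{it}=\zeta_{it}$. Then $r=2>q$. The difference of the two group averages converges to $\varepsilon_{t-1}$, which is known at date $t-1$. This gives an asymptotic arbitrage.

*Example 3 (Leads can occur).* As in his second example, let $y_{1t}=\varepsilon_t+\zeta_{1t}$ and $y_{it}=(1-3L)\varepsilon_t+\zeta_{it}$ for $i\ge2$. Theorem 3(c) holds, but $\chi_{1t}\notin\mathbb H_t(F)$. Absence of arbitrage therefore bounds the contribution of leads without excluding it.

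*Example 4 (A3 cannot be dropped).* Let $y_{it}=\varepsilon_{t-i}(b+g_t)+\zeta_{it}$ with $b>0$, and let $\mathcal F_t$ be generated by all variables dated $t$ or earlier. With $x=(\varepsilon_{-1},\dots,\varepsilon_{-n})'$ we have $m^n=bx$ and $V^n=xx'+I_n$, so A2 holds with $s=b$. However, $\Gamma^n=(b^2+2)I_n$ and $\chi_{it}=b\varepsilon_{t-i}$. Hence $r=0$, $q=1$, and the sum in (5) is infinite. Here conditional betas move in infinitely many directions.

## 3 Trading Frictions

Bid–ask bounce and stale prices can make every series predictable at short lags without offering a profit. We therefore consider investors who can use only information that is at least $h$ periods old.

**Theorem 4 (Trading Delay).** *Let $(y_{it})$ be a $q$-GDFM satisfying A1. Suppose that A2 and A3 hold with $\mathcal F_{-h}$ and $\mathbb H_{-h}(y)$ in place of $\mathcal F_{-1}$ and $\mathbb H_{-1}(y)$. Then $q\le r\le hq$, $\lambda<\infty$, $\mathbb D=\mathbb H(F)$, and*

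$$\sum_{i=1}^\infty\mathbb Ve^\chi_{it}\le\lambda\Big[\big(\sqrt{hq}+\sqrt\kappa\,S\big)^2-r\Big]. \tag{10}$$

Under these assumptions an infinite-dimensional factor space is impossible, whatever the delay. When $S=0$, the strong factors and the weak common variance, measured in units of $\lambda$, share a total of at most $hq$.

Both bounds are attained with $q=1$ and $S=0$. If each of $\varepsilon_t,\dots,\varepsilon_{t-h+1}$ is the common component of infinitely many series, then $r=h$. If $y_{it}=\varepsilon_{t-i}$ for $i<h$ and $y_{it}=\varepsilon_t+\zeta_{it}$ otherwise, then (10) is an equality.

Next, let a position $w$ cost $c\|w\|_1$. The following result does not use A3.

**Theorem 5 (Proportional Costs).** *Let $(y_{it})$ be a $q$-GDFM satisfying A1, with $\sup_i\mathbb Vy_{it}<\infty$. Suppose that for a constant $S$, almost surely,*

$$w'm^n-c\|w\|_1\le S\,(w'V^nw)^{1/2}\quad\text{for all }n\text{ and }w.$$

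*Then, for every $k$,*

$$\limsup_{n\to\infty}\frac1n\sum_{j=q+1}^{q+k}\mu_j(\Gamma^n)\le c^2.$$

For $c\le1$, equality holds for $y_{it}=\varepsilon_t+(-1)^ic\,\varepsilon_{t-1}+\zeta_{it}$ when the $\varepsilon_t$ are independent random signs.

## 4 Estimation

By Theorem 1, static principal components estimate the dynamic common component on average over the panel. Let $\widehat L$ be a best rank-$q$ approximation of the $n\times T$ matrix $(R_{it})$, obtained by truncating its singular value decomposition.

**Theorem 6 (Static Principal Components).** *Let $(y_{it})$ be a Gaussian $q$-GDFM with $q\ge1$, satisfying A1 and A2 for its natural filtration. Then, for all $n$ and $T$,*

$$\frac1{nT}\sum_{i=1}^n\sum_{t=1}^T\mathbb E\big(\widehat L_{it}-\bar R_i-\chi_{it}\big)^2\le96\,q\lambda\Big(\frac1T+\frac{1+S^2}{n}\Big).$$

This is the usual static rate. It holds here without a lag order, a decay condition or a condition on factor strength. Lags may still matter for a given asset, but by (5) at most $\lambda S^2/\epsilon$ assets have $\mathbb Ve^\chi_{it}\ge\epsilon$.

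One may object that investors have to learn the dynamics, so that A2 is too strong (compare Da et al., 2024). The last result does not use A2. It applies to any dynamic projection filter, including one estimated from an independent sample and then held fixed.

**Theorem 7 (A Better Filter Yields a Strategy).** *Assume A1 and A3. Let $f^n$ be nonsingular a.e., $1\le k<n$ and $\tau>0$. Let $\Pi(\theta)$ be any measurable family of rank-$k$ orthogonal projections that defines a real filter, and suppose that*

$$\Delta_\Pi:=\mathbb E\|y_t^n-C_t^{(k)}\|^2-\mathbb E\|y_t^n-\Pi(L)y_t^n\|^2>0.$$

*Then there is a portfolio $w$ with entries in $\mathbb H_{-1}(y^n)$ such that $\mathbb E[w'R_0^n]>0$ and*

$$\big(\mathbb E[w'R_0^n]\big)^2\ge\frac{\tau\Delta_\Pi}{\kappa\mu_{k+1}}\;\mathbb E[w'V^nw].$$

*Its coefficients are computed from $\Pi$, $\Gamma^n$ and the variance matrix of one filtered version of $y^n$.*

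## 5 Conclusion

For arbitrage-free returns that satisfy A1–A3, a GDFM is a static model with the same number of factors, plus square-summable leads and lags of those factors. This gives an economic foundation for a two-sided distributed lag approach, and a sharp limit on what the dynamic decomposition can add to the static one.

The argument does not cover macroeconomic panels with persistent idiosyncratic components in every series. Nor does it remove leads, as Example 3 shows.

## References

Bai, J. and Ng, S. (2007). Determining the number of primitive shocks in factor models. *Journal of Business & Economic Statistics* 25.

Bandi, F., Chaudhuri, S., Lo, A. and Tamoni, A. (2021). Spectral factor models. *Journal of Financial Economics* 142.

Barigozzi, M. and Hallin, M. (2020). Generalized dynamic factor models and volatilities: consistency, rates, and prediction intervals. *Journal of Econometrics* 216.

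Barigozzi, M. and Hallin, M. (2026). The dynamic, the static, and the weak: factor models and the analysis of high-dimensional time series. *Journal of Time Series Analysis* 47.

Brillinger, D. (1981). *Time Series: Data Analysis and Theory*. Holden-Day.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51.

Da, R., Nagel, S. and Xiu, D. (2024). The statistical limit of arbitrage. NBER working paper.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1.

Forni, M., Hallin, M., Lippi, M. and Reichlin, L. (2000). The generalized dynamic-factor model: identification and estimation. *Review of Economics and Statistics* 82.

Forni, M., Hallin, M., Lippi, M. and Zaffaroni, P. (2015). Dynamic factor models with infinite-dimensional factor spaces: one-sided representations. *Journal of Econometrics* 185.

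Forni, M. and Lippi, M. (2001). The generalized dynamic factor model: representation theory. *Econometric Theory* 17.

Gagliardini, P., Ossola, E. and Scaillet, O. (2016). Time-varying risk premium in large cross-sectional equity data sets. *Econometrica* 84.

Gersing, P. (2024). A distributed lag approach to the generalized dynamic factor model. arXiv:2410.20885.

Gersing, P., Barigozzi, M., Rust, C. and Deistler, M. (2026). The canonical decomposition of factor models: weak factors are everywhere. arXiv:2307.10067.

Geweke, J. (1982). Measurement of linear dependence and feedback between multiple time series. *Journal of the American Statistical Association* 77.

Haddad, V., Kozak, S. and Santosh, S. (2020). Factor timing. *Review of Financial Studies* 33.

Hansen, L. P. and Jagannathan, R. (1991). Implications of security market data for models of dynamic economies. *Journal of Political Economy* 99.

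Ross, S. (1976). The arbitrage theory of capital asset pricing. *Journal of Economic Theory* 13.

Ross, S. (2005). *Neoclassical Finance*. Princeton University Press.

Simon, B. (1978). A canonical decomposition for quadratic forms with applications to monotone convergence theorems. *Journal of Functional Analysis* 28.

Sims, C. (1972). Money, income, and causality. *American Economic Review* 62.

Stambaugh, R. (1983). Arbitrage pricing with information. *Journal of Financial Economics* 12.

Wiener, N. and Masani, P. (1957, 1958). The prediction theory of multivariate stochastic processes, I and II. *Acta Mathematica* 98 and 99.

# Appendix

**Additional notation.** Every element of $\mathbb H(y)$ generates a stationary process under the time shift. By A1, finitely many such processes have a joint spectral density. Let $(u_j)$ be the orthonormal basis of the closed span of $e_0$ obtained by Gram–Schmidt, and put

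$$v_j=u_j-\operatorname{proj}(u_j\mid\mathbb H(F)),\qquad z_{it}=y_{it}-\operatorname{proj}(y_{it}\mid\mathbb H(F)).$$

For every $n$ there are $l\le n$ and a matrix $A$ with

$$e_0^n=Au^l,\qquad z_0^n=Av^l,\qquad AA'=\Gamma_e^n. \tag{11}$$

We use three standard facts about canonical correlations.

- $I$ is monotone in both arguments, and continuous along increasing subspaces with dense union.
- For a finite vector $x$ with nonsingular variance, $I(x;\mathbb B)=\log\det\mathbb Vx-\log\det\mathbb V(x-\operatorname{proj}(x\mid\mathbb B))$.
- For an orthonormal basis $(x_j)$ of $\mathbb A$, the sum $\sum_j\|\operatorname{proj}(x_j\mid\mathbb B)\|^2$ is the sum of squared canonical correlations. It is therefore at most $I(\mathbb A;\mathbb B)$.

If $\lambda<\infty$, the last fact and (11) give

$$\sum_i\|\operatorname{proj}(e_{i0}\mid\mathbb B)\|^2\le\lambda\sum_j\|\operatorname{proj}(u_j\mid\mathbb B)\|^2\le\lambda\,I(e_0;\mathbb B). \tag{12}$$

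We also use Szegő's formula (Wiener and Masani, 1957). If a finite-dimensional process has spectral density $f$ and innovation variance $\Sigma$, then $\log\det\Sigma=\int\log\det f$, where both sides may be $-\infty$. For $n\times n$ matrices define the Itakura–Saito divergence

$$D(f,\Gamma)=\operatorname{tr}(\Gamma^{-1}f)-n-\log\det(\Gamma^{-1}f)\ge0.$$

Since $\int f^n=\Gamma^n$, Szegő's formula yields

$$\int D(f^n,\Gamma^n)=\mathcal I(y^n)\le\mathcal I(y). \tag{13}$$

## A Proofs of Main Theorems

**Proof of Theorem 1.** By Lemma 1, $\delta^2+\mathcal I(y)\le\kappa S^2$.

(i) We have $\int\operatorname{tr}f_{v^l}\le l$, and Lemma 3 gives $-\int\log\det f_{v^l}\le\mathcal I(y)$. Hence $\int D(f_{v^l},I_l)\le\mathcal I(y)$. By Lemma 2(ii) and monotone convergence, $\sup_lD(f_{v^l}(\theta),I_l)<\infty$ for a.e. $\theta$.

The function $d$ tends to infinity at $0$ and at $\infty$. So, for such $\theta$, all eigenvalues of all $f_{v^l}(\theta)$ lie in an interval $[c(\theta),K(\theta)]\subset(0,\infty)$. By (11),

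$$c(\theta)\,\Gamma^n_e\preceq f_z^n(\theta)\preceq K(\theta)\,\Gamma_e^n\quad\text{for all }n.$$

The seminorms defined by $f_z(\theta)$ and $\Gamma_e$ are therefore equivalent. By Lemma 4(i), $f_z(\theta)$ is closable, and Lemma 4(ii) gives $\mathbb D=\mathbb H(F)$.

(ii) By (13), Lemma 2(ii) and monotone convergence, $\sup_nD(f^n(\theta),\Gamma^n)<\infty$ a.e. Lemma 2(i) then bounds the ratios. In a $q$-GDFM it follows that $\mu_q(\Gamma^n)$ diverges and $\mu_{q+1}(\Gamma^n)$ is bounded. Now apply (CR).

(iii) For the means we follow Chamberlain and Rothschild. The functional $\ell(a'y_0^n)=a'\bar R^n$ has norm $\delta$ and extends to the closed span of $y_0$. Put $\gamma=\ell(F_0)$, so that $\alpha_i=\ell(e_{i0})$. Then

$$\|\alpha^n\|^2=\ell(\alpha^{n\prime}e_0^n)\le\delta\sqrt\lambda\,\|\alpha^n\|,$$

which gives $\sum_i\alpha_i^2\le\lambda\delta^2$.

By (i), $e^\chi_{i0}=\operatorname{proj}(e_{i0}\mid\mathbb H(F))$. Hence (12) and Lemma 3 give

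$$\sum_i\mathbb Ve^\chi_{it}\le\lambda I(e_0;\mathbb H(F))\le\lambda\mathcal I(y).$$

Adding the two bounds proves (5). The $i$-th truncation error is at most $\mathbb Ve^\chi_{it}$ and tends to zero as $p\to\infty$. Dominated convergence gives the last claim.

(iv) This is the argument of Sims (1972). Let $\eta_t$ be the innovation of $F$. Then $\mathbb H(F)=\mathbb H_0(F)\oplus\overline{\operatorname{sp}}(\eta_s:s\ge1)$. By (i), all $\chi_{i0}$ lie in $\mathbb H_0(F)$ if and only if $y_0\perp\eta_s$ for all $s\ge1$. By stationarity this means $\eta_1\perp\mathbb H_0(y)$, which is the stated condition. ∎

**Proof of Theorem 2.** Inequality (6) follows from (13) and Lemmas 1 and 2(i).

For the rest, drop the superscript $n$, put $J=\Pi(\theta)-P$, and take $N$ from Lemma 5. Then

$$0\le D(f,N^{-1})\le D(f,\Gamma)-g\operatorname{tr}(Jf)-u\operatorname{tr}(J^2f).$$

Both traces are nonnegative, the first because $\Pi(\theta)$ maximises $\operatorname{tr}(\Pi f)$ among rank-$k$ projections. Their integrals are the left-hand sides of (7) and (8), respectively.

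In the notation of Lemma 5, $b-a=\tau/\mu_{k+1}$. The choice $g=b-a$ gives (7). The choice $g=(b-a)/2$ gives $u\ge(b-a)^2/(8b)=\tau^2/(8\mu_{k+1})$, and hence (8). ∎

**Proof of Theorem 3.** Use the notation of Lemma 1 with $h=1$. By Gaussianity, $m^n=\bar R^n+p^n$ and $V^n=\Sigma^n$, so A3 holds with $\kappa=1$. We first show that (a) and (b) are both equivalent to

$$\delta^2+\mathcal I(y)<\infty. \tag{14}$$

If some $\Sigma^n$ is singular, some $a'R_0^n$ is $\mathcal F_{-1}$-measurable and a.s. nonzero. Dividing $a$ by it gives the payoff $1$, and (a), (b) and (14) all fail. Otherwise put $s_n^2=m^{n\prime}(\Sigma^n)^{-1}m^n$, which increases in $n$. Since $m^n\sim\mathcal N(\bar R^n,\Gamma^n-\Sigma^n)$, a Gaussian integral gives

$$-2\log\mathbb Ee^{-s_n^2/2}=\delta_n^2+\log\det\Gamma^n-\log\det\Sigma^n\ \uparrow\ \delta^2+\mathcal I(y). \tag{15}$$

*(a) implies (14).* If (14) fails, (15) shows that $s_n\to\infty$ in probability. The payoff $\pi_n$ with weights $(\Sigma^n)^{-1}m^n/(1+s_n^2)$ satisfies $\mathbb E(1-\pi_n)^2=\mathbb E(1+s_n^2)^{-1}\to0$.

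*(14) implies (b).* Every canonical correlation between $y_0^n$ and $\mathbb H_{-1}(y)$ satisfies $1-\rho^2\ge e^{-\mathcal I(y)}$. Therefore

$$\mathbb Es_n^2=\bar R^{n\prime}(\Sigma^n)^{-1}\bar R^n+\sum_j\frac{\rho_j^2}{1-\rho_j^2}\le e^{\mathcal I(y)}\big(\delta^2+\mathcal I(y)\big).$$

So A2 holds with $s=\sup_ns_n$.

*(b) implies (a).* Along an asymptotic arbitrage, the conditional mean tends to one and the conditional variance to zero, both in probability. This contradicts $s<\infty$.

*(b) implies (c).* Apply Theorem 1 and Lemma 3, noting that $z=\xi$.

*(c) implies (14).* Since $r=q$ and $\mathcal I(F)<\infty$, the $q\times q$ transfer function from $\varepsilon$ to $F$ is invertible a.e. Thus $\mathbb H(F)=\mathbb D$ and $z=\xi$. With $c_0=\inf_n\mu_n(\Gamma^n_\xi)$,

$$I(e_0;\mathbb H(F))=\lim_n\log\det\big(I_n+(\Gamma_\xi^n)^{-1}\Gamma_{e^\chi}^n\big)\le c_0^{-1}\sum_i\mathbb Ve^\chi_{it}<\infty. \tag{16}$$

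Lemma 3 gives $\mathcal I(y)<\infty$. Also $a'\Gamma^na\ge\|\Lambda^{n\prime}a\|^2+c_0\|a\|^2$, so $\delta\le\|\gamma\|+\|\alpha\|/\sqrt{c_0}<\infty$.

Finally, $\mathbb E[e^{-w'R_0^n}\mid\mathcal F_{-1}]=\exp(-w'm^n+w'\Sigma^nw/2)$ has minimum $e^{-s_n^2/2}$. By (15), $2G=\delta^2+\mathcal I(y)$. Lemma 3 and (16) give (9). ∎

**Proof of Theorem 4.** Let $(x_j)$ be the orthonormal basis of the closed span of $y_0$ formed by $F_0$ and $(u_j)$. Write $x_j=p_j+\nu_j$ with $p_j=\operatorname{proj}(x_j\mid\mathbb H_{-h}(y))$. By Lemma 1, $\sum_j\|p_j\|^2\le\kappa S^2$, and the projection onto $\mathbb H_{-h}(y)$ has norm less than one on this span.

*Step 1: a trace bound.* Every finite subvector of $\nu$ has variance at most $I$, and its autocovariances vanish from lag $h$ on. A nonnegative trigonometric polynomial of degree at most $h-1$ is at most $h$ times its mean, by the Fejér–Riesz theorem and Cauchy–Schwarz. Hence $f_\nu\preceq hI$.

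The projection of this subvector onto $\mathbb D$ has a spectral density that is at most $f_\nu$ and has rank at most $q$. So $\sum_j\|\operatorname{proj}(\nu_j\mid\mathbb D)\|^2\le hq$. Since $F_0$ lies in $\mathbb D$, the triangle inequality gives

$$r+\sum_j\|\operatorname{proj}(u_j\mid\mathbb D)\|^2\le\big(\sqrt{hq}+\sqrt\kappa S\big)^2. \tag{17}$$

*Step 2: $r\le hq$.* The innovation of $F$ is a white noise in $\mathbb D$, so its rank is at most $q$. Thus $\mathbb H_0(F)\ominus\mathbb H_{-h}(F)$ has dimension at most $hq$. If $r>hq$, some nonzero element of $\mathbb S_0$ lies in $\mathbb H_{-h}(y)$. This contradicts the norm bound above.

*Step 3: $\lambda<\infty$.* Otherwise there are finitely supported $a_k$ with $\|a_k\|\to0$ and $\|a_k'e_0\|=1$. By (FL),

$$a_k'e_0-\operatorname{proj}(a_k'e_0\mid\mathbb D)=a_k'\xi_0\to0.$$

By (17), the projection onto $\mathbb D$ is Hilbert–Schmidt, hence compact, on the span of $e_0$. A subsequence of $a_k'e_0$ therefore converges to a unit vector, contradicting Lemma 4(i). Now (10) follows from (12) and (17).

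*Step 4: $\mathbb D=\mathbb H(F)$.* The function $K=2h+2\sum_jf_{p_j}$ is integrable, and $f_{u^l}\preceq KI_l$. By (11), $f^n_z\preceq f_e^n\preceq\lambda KI_n$ for all $n$. A bounded form is closable, so Lemma 4(ii) applies. Finally, $\mathbb H(F)$ contains a $q$-dimensional orthonormal white noise, so $r\ge q$. ∎

**Proof of Theorem 5.** Drop the superscript $n$ and let $\bar\sigma^2=\sup_i\mathbb Vy_{it}$. Let the columns of $W$ be $q+1$ leading eigenvectors of $\bar V$. The innovation variance of $W'y_t$ is at least $W'\bar VW$. By Szegő's formula, interlacing and Jensen's inequality,

$$\mu_{q+1}(\bar V)^{q+1}\le\exp\int\log\det(W'fW)\le\exp\int\log\big(M(\operatorname{tr}f)^q\big)\le M(n\bar\sigma^2)^q.$$

Hence $\mu_{q+1}(\bar V)=o(n)$.

Compress $\Gamma$ to the orthogonal complement of the $q$ leading eigenvectors of $\bar V$. Let the columns of $U$ be $k$ leading eigenvectors of this compression. Then $\operatorname{tr}(U'\bar VU)=o(n)$, and by interlacing

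$$\sum_{j=q+1}^{q+k}\mu_j(\Gamma)\le\operatorname{tr}(U'\Gamma U)\le\operatorname{tr}(U'\bar VU)+\mathbb E\|U'm\|^2.$$

Apply the hypothesis to $w=Ua$ with $\|a\|=1$, for which $\|w\|_1\le\sqrt n$. This gives $\|U'm\|\le c\sqrt n+S(\operatorname{tr}U'VU)^{1/2}$. Therefore $\mathbb E\|U'm\|^2\le(c\sqrt n+o(\sqrt n))^2$. ∎

**Proof of Theorem 6.** Here $\kappa=1$ and $r=q$. Write the data matrix as $L+N+B$, where

$$L_{it}=\Lambda_i(\gamma+F_t),\qquad B_{it}=\alpha_i+\operatorname{proj}(e_{it}\mid\mathbb H_{t-1}(y)).$$

The matrix $L$ has rank at most $q$. The columns of $N$ are i.i.d. centred Gaussian with variance at most $\lambda I_n$. The spectral norm of a standard Gaussian $n\times T$ matrix has mean at most $\sqrt n+\sqrt T$ (Davidson and Szarek, 2001) and variance at most one, by the Gaussian Poincaré inequality. So $\mathbb E\|N\|^2\le3\lambda(n+T)$. By (12) and Lemma 1,

$$\mathbb E\|B\|_F^2\le T\lambda(\delta^2+\mathcal I(y))\le T\lambda S^2.$$

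The matrix $\widehat L-L$ has rank at most $2q$ and spectral norm at most $2\|N+B\|$. Hence

$$\mathbb E\|\widehat L-L\|_F^2\le48q\lambda(n+T)+16q\lambda TS^2.$$

The target differs from $L_{it}$ by $\alpha_i+e^\chi_{it}$, whose total mean square is at most $T\lambda S^2$ by (5). Combine the two bounds using $(x+y)^2\le2x^2+2y^2$. ∎

**Proof of Theorem 7.** Apply Lemma 5 with $g=\tau/\mu_{k+1}$ and $u=0$. The function $N(\theta)=\Gamma^{-1}-g(\Pi(\theta)-P)$ is bounded and positive definite, with $\det N\ge\det\Gamma^{-1}$. So its inverse is bounded as well.

By Wiener and Masani (1958), $N=\Phi^*\Omega\Phi$, where $\Phi$ is a bounded causal filter with leading coefficient $I$ and

$$\log\det\Omega=\int\log\det N\ge-\log\det\Gamma.$$

Put $\Sigma=\mathbb V(\Phi(L)y_0)$, which is nonsingular, and $p=y_0-\Phi(L)y_0\in\mathbb H_{-1}(y^n)$. Then $\operatorname{tr}(\Omega\Sigma)=\int\operatorname{tr}(Nf)=n-g\Delta_\Pi$. Using $\log x\le x-1$ twice,

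$$\operatorname{tr}(\Sigma^{-1}\Gamma)-n\ge\log\det(\Sigma^{-1}\Gamma)\ge-\log\det(\Omega\Sigma)\ge g\Delta_\Pi.$$

Take $w=\Sigma^{-1}p$, and set $x=\mathbb E[w'y_0]=\mathbb E[w'R_0]$ and $\sigma^2=\mathbb E[w'\Sigma w]$. Expanding $\Sigma=\mathbb V(y_0-p)$ shows that the left-hand side above equals $2x-\sigma^2$. Hence $x>0$ and

$$x^2/\sigma^2\ge2x-\sigma^2\ge g\Delta_\Pi.$$

Since $\Sigma\succeq\bar V$, A3 gives $\sigma^2\ge\mathbb E[w'Vw]/\kappa$. ∎

## B Auxiliary Lemmas

**Lemma 1 (Sharpe Ratios Bound Predictability).** *Assume A1, and A2–A3 with delay $h\ge1$. Let $p^n=\operatorname{proj}(y_0^n\mid\mathbb H_{-h}(y))$ and $\Sigma^n=\mathbb V(y_0^n-p^n)$. Then $\Sigma^n$ is nonsingular, and the canonical correlations between $y_0^n$ and $\mathbb H_{-h}(y)$ satisfy*

$$\delta_n^2+\sum_j\frac{\rho_j^2}{1-\rho_j^2}\le\kappa S^2.$$

*For $h=1$ it follows that $\delta^2+\mathcal I(y)\le\kappa S^2$.*

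**Proof.** Drop the superscript $n$. For $\epsilon>0$ let $w=(\Sigma+\epsilon I)^{-1}(\bar R+p)$ and $Q=\mathbb E[w'(\Sigma+\epsilon I)w]$. Since $y_0-p$ is orthogonal to the entries of $w$, we have $Q=\mathbb E[w'R_0]=\mathbb E[w'm]$. Also $\bar V\preceq\Sigma$, because $p$ is $\mathcal F_{-h}$-measurable. By A2, Cauchy–Schwarz and A3,

$$Q\le S\,(\mathbb E[w'Vw])^{1/2}\le S(\kappa Q)^{1/2}.$$

Thus

$$Q=\bar R'(\Sigma+\epsilon I)^{-1}\bar R+\operatorname{tr}\big[(\Sigma+\epsilon I)^{-1}(\Gamma-\Sigma)\big]\le\kappa S^2.$$

Let $\epsilon\to0$. As $\Gamma$ is nonsingular, the trace stays bounded only if $\Sigma$ is nonsingular. Its limit is $\sum_j\rho_j^2/(1-\rho_j^2)$, and $\bar R'\Sigma^{-1}\bar R\ge\delta_n^2$. The last claim follows from $-\log(1-x)\le x/(1-x)$ and monotonicity in $n$. ∎

**Lemma 2 (The Divergence).** *(i) $D(f,\Gamma)\ge\sum_jd(\mu_j(f)/\mu_j(\Gamma))$. (ii) $D(f^n,\Gamma^n)$ is nondecreasing along nested leading blocks.*

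**Proof.** Part (i) follows from the trace inequality $\operatorname{tr}(\Gamma^{-1}f)\ge\sum_j\mu_j(f)/\mu_j(\Gamma)$. For (ii), Cholesky factors are nested, so we may take $\Gamma^n=I_n$. If $x$ is the last diagonal entry of $f^{n+1}$, then $\det f^{n+1}\le x\det f^n$. So the divergence increases by at least $d(x)\ge0$. ∎

**Lemma 3 (Decomposition of Predictability).** *Under A1, $-\int\log\det f_{v^l}\le\mathcal I(y)$ for all $l$, and, in $[0,\infty]$,*

$$\mathcal I(y)=\mathcal I(F)+I(e_0;\mathbb H(F))+\mathcal I(z).$$

**Proof.** If $\mathcal I(F)=\infty$, then $\mathcal I(y)=\infty$ and there is nothing to prove. Otherwise let $F^k$ consist of the first $k$ static factors. Its spectral density is nonsingular a.e.

The vector $(F_0^k,u^l)$ has identity variance, because $e_0\perp\mathbb S_0$. The determinant of its spectral density is $\det f_{F^k}$ times the determinant of a Schur complement. That complement is the spectral density of the residual of $u^l$ on $\mathbb H(F^k)$. The innovation of this residual is the error in projecting $u^l$ onto $\mathbb H(F^k)+\mathbb H_{-1}(u^l)$. Szegő's formula therefore gives, as in Geweke (1982),

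$$\mathcal I(F^k,u^l)=\mathcal I(F^k)+I\big(u^l;\mathbb H(F^k)+\mathbb H_{-1}(u^l)\big).$$

All terms increase in $k$, so the identity holds with $F$ in place of $F^k$. By Szegő's formula for $v^l$, its last term then equals

$$-\int\log\det f_{v^l}=-\log\det\mathbb Vv^l+\mathcal I(v^l)=I(u^l;\mathbb H(F))+\mathcal I(v^l).$$

If $\mathbb Vv^l$ is singular, all three expressions are infinite. This proves the first claim.

Now let $l$ increase. The variables $(F_0,u_j)$ span the same closed space as $y_0$, and the $v_j$ span the same closed space as $z_0$. Monotone convergence of each term gives the identity. ∎

Let $A$ be an infinite nonnegative definite matrix, and put $|a|_A^2=aAa^*$ for finitely supported complex rows $a$. Call $A$ *closable* if every $|\cdot|_A$-Cauchy sequence with $\|a_k\|\to0$ satisfies $|a_k|_A\to0$. Part (i) of the next lemma is the construction of the closable part of a quadratic form (Simon, 1978).

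**Lemma 4 (Aggregates of Residuals).** *Under A1: (i) $\Gamma_e$ is closable. (ii) If $f_z(\theta)$ is closable for a.e. $\theta$, then $\mathbb D=\mathbb H(F)$.*

**Proof.** (i) Since $\Gamma_e$ is real, it suffices to treat real weights. Let $\mathcal G$ be the closure of $\{(a,a'y_0)\}$ in $\ell^2\oplus\mathbb H(y)$, with $a$ finitely supported. Then $\mathbb S_0=\{x:(0,x)\in\mathcal G\}$, and

$$(a,a'e_0)=(a,a'y_0)-(0,a'C_0)\in\mathcal G.$$

If $a_k\to0$ and $a_k'e_0\to x$, it follows that $x\in\mathbb S_0$. But $x\perp\mathbb S_0$, so $x=0$.

(ii) The inclusion $\mathbb H(F)\subset\mathbb D$ is immediate. Let $x\in\mathbb D$, and let $a_k(\theta)$ be the transfer functions of weights that define it, so that $\int\|a_k\|^2\to0$. The same weights applied to $z$ converge to $x^\perp=x-\operatorname{proj}(x\mid\mathbb H(F))$. Pass to a subsequence with

$$\sum_k\int\|a_k\|^2<\infty,\qquad\sum_k\Big(\int|a_{k+1}-a_k|^2_{f_z}\Big)^{1/2}<\infty.$$

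For a.e. $\theta$, the sequence $a_k(\theta)$ tends to zero and is Cauchy for $|\cdot|_{f_z(\theta)}$. Closability gives $|a_k(\theta)|_{f_z(\theta)}\to0$. These functions are dominated by the square-integrable function $|a_1|_{f_z}+\sum_k|a_{k+1}-a_k|_{f_z}$. Hence $\|x^\perp\|^2=\lim_k\int|a_k|_{f_z}^2=0$. ∎

**Lemma 5 (A Determinant Inequality).** *Let $\Gamma\succ0$ have eigenvalues $\mu_k>\mu_{k+1}$, and let $P$ project onto its $k$ leading eigenvectors. Let $\Pi$ be any rank-$k$ orthogonal projection and $J=\Pi-P$. Put $a=1/\mu_k$ and $b=1/\mu_{k+1}$. For $0<g\le b-a$ and $u=g(b-a-g)/(a+b)$, the matrix*

$$N=\Gamma^{-1}-gJ-uJ^2$$

*is positive definite, and $\det N\ge\det\Gamma^{-1}$.*

**Proof.** Use blocks corresponding to $P$ and $Q=I-P$. Then $\Gamma^{-1}=\operatorname{diag}(A,B)$ with $0\prec A\preceq aI$ and $B\succeq bI$. Put $X=P(I-\Pi)P$, $Y=Q\Pi Q$ and $Z=Q\Pi P$. From $\Pi^2=\Pi$ we obtain

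$$J=\begin{pmatrix}-X&Z^*\\Z&Y\end{pmatrix},\qquad J^2=\begin{pmatrix}X&0\\0&Y\end{pmatrix},\qquad Z^*Z=X(I-X),\qquad YZ=ZX.$$

The matrices $X$ and $Y$ have the same nonzero eigenvalues, namely the nonzero squared sines of the principal angles between the ranges of $P$ and $\Pi$.

Let $c=g+u=g(2b-g)/(a+b)$. Then $c\le b-a$ and $(g-u)b-g^2=ac$. The lower diagonal block of $N$ is $B-cY\succeq bI-cY\succ0$, and

$$\det(B-cY)\ge\det B\cdot\det(I-cY/b).$$

Its Schur complement satisfies

$$A+(g-u)X-g^2Z^*(B-cY)^{-1}Z\succeq A+\varphi(X),$$

where, for $0\le x\le1$,

$$\varphi(x)=(g-u)x-\frac{g^2x(1-x)}{b-cx}=\frac{x(ac+u^2x)}{b-cx}\ge\frac{acx}{b-cx}\ge0.$$

So $N\succ0$. Since $A^{-1}\succeq a^{-1}I$, the determinant of the Schur complement is at least

$$\det A\cdot\det\big(I+cX(bI-cX)^{-1}\big)=\frac{\det A}{\det(I-cX/b)}.$$

Multiplying the two determinant bounds gives $\det N\ge\det A\det B=\det\Gamma^{-1}$. ∎
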